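# SHARP LIMITS OF THE QUADRATIC PERTURBATION IN NEAR-FIELD BEAMFORMER DESIGN WITH SOURCES ON A LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adding $\epsilon\|w\|_2^2$ to the minimax error makes broadband beamformer design strictly convex, at some cost in accuracy. In this paper, we determine this cost for the near-field model with sources on a line and fixed frequency bands. There are $N$ microphones with $L$ taps each, placed freely in a region off the line whose meridian section is a closed Jordan domain or a half-plane. For a fixed specification, we prove that the optimal value is at least $(\epsilon/N)^{\theta+o(1)}$ as $N/\epsilon\to\infty$, with equality if $N$ and $L$ grow faster than $\log(N/\epsilon)$. The exponent $\theta\in(0,1)$ is given by a harmonic measure and does not depend on the frequency bands. Under the same growth condition, we find the exact limit of the optimal value when the spatial transition width is proportional to $1/\log(N/\epsilon)$. In the half-plane case, equispaced linear arrays of suitable aperture attain both limits.

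**Key words:** *semi-infinite programming, near-field beamformer design, quadratic perturbation, lower bound, harmonic measure*

**Mathematics Subject Classification:** *90C34, 30E10, 41A25, 94A12*

## 1 Introduction

The minimax design of a near-field broadband beamformer is a semi-infinite program [19]. The exchange method of [20] is attractive for such programs because it stores few constraints. To apply its convergence theory, Gao, Yiu and Wu [7] added a quadratic perturbation of size $\epsilon$ to the objective function, and they used the perturbed problem to design sparse beamformers. Their analysis bounds the change in the optimal value by a constant multiple of $\epsilon$.

However, that constant is the squared radius of a level set, so it depends on the array and on the filter length. The estimate does not tell us how much accuracy can be gained from more microphones, longer filters or a better placement. One would also prefer not to take $\epsilon$ very small, since known convergence bounds for cutting plane methods deteriorate with the modulus of strong convexity [13].

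Several earlier works bear on this question. Placement and performance limits without the perturbation are studied in [5, 6]. The conflict between selectivity and the norm of the weights is classical [3, 9]. In acoustic holography, the decay of evanescent waves gives the rule that resolution is proportional to the distance divided by the logarithm of the dynamic range [12]. Quantitative Runge theorems for elliptic equations give power laws between error and cost, with unspecified exponents [8, 15]. Exact exponents are known for holomorphic functions [16, 18]. For Helmholtz point sources in the plane, precise rates are proved on the disc, and conjectured for other analytic domains, in [1]. To our knowledge, no exact exponent has been established for the beamforming problem.

In view of this, we study the model used in both examples of [7], in which the sources lie on a line and the frequency bands are fixed. Every configuration of $N$ microphones in a region satisfying assumption (ii) below is allowed. We prove that the perturbed optimal value is at least
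$$(\epsilon/N)^{\theta+o(1)},\qquad \theta=\frac{\kappa}{2-\kappa},$$
as $N/\epsilon\to\infty$. Here $\kappa$ is the smaller of the maxima of a harmonic measure over the two spatial transition intervals. We construct matching designs when $N$ and the filter length grow faster than $\log(N/\epsilon)$. Thus the linear rate in [7] cannot be made uniform in the size of the beamformer, even with polynomial factors. We also identify the limiting value when the transition width is proportional to $1/\log(N/\epsilon)$, which gives a sharp form of the resolution rule for this model.

The argument follows the pattern of the Bernstein–Walsh theory [18], with two obstacles. Near-field responses are multivalued in the source position, and their span does not contain the Cauchy kernel. We remove the first obstacle by differentiating many times. For the second, we obtain a substitute kernel from the Maggi–Rubinowicz potential of diffraction theory [2, Section 8.9], continued to a complex source point.

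The design problem is described in Section 2. Growth and synthesis of beam responses are studied in Section 3. The main theorems are established in Section 4, and their constants are evaluated for an example in Section 5.

## 2 Perturbed Design Problem

Let $j=\sqrt{-1}$. We measure lengths in units of the distance travelled by sound in one sampling period, and we write $\omega=2\pi f/f_s$. The source line is identified with $\mathbb R$. A microphone in $\mathbb R^3$ with projection $s$ on this line and distance $r>0$ from it is represented by $\zeta=s+jr$. Its transfer function from the source $x$ is
$$A_\zeta(x,\omega)=\frac{e^{-j\omega d_\zeta(x)}}{d_\zeta(x)},\qquad d_\zeta(x)=\sqrt{(x-\zeta)(x-\bar\zeta)}.$$
An array $\zeta_1,\dots,\zeta_N$ with coefficients $w\in\mathbb R^{NL}$ has the response
$$G(x,\omega)=\sum_{i=1}^N W_i(\omega)A_{\zeta_i}(x,\omega),\qquad W_i(\omega)=\sum_{l=0}^{L-1}w_{il}\,e^{-j\omega(l-(L-1)/2)}.$$
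The usual delay $(L-1)/2$ has been moved from the desired response into $W_i$.

The passband is $[-a,a]\times[\omega_1,\omega_2]$. On it the desired response is $G_d=e^{-j\omega d_{\zeta_c}(x)}$, where $\zeta_c$ is a fixed reference point. The stopband, on which $G_d=0$, consists of $\{a+\Delta\le|x|\le b\}\times[\omega_1,\omega_2]$ and an arbitrary compact subset of $\mathbb R\times[\omega_3,\pi]$. We assume:

(i) $0<a<a+\Delta<b$ and $0<\omega_1<\omega_2<\omega_3\le\pi$;

(ii) the microphones lie in a set $\mathcal K\subset\{\operatorname{Im}\zeta>0\}$ which is either the closure of a bounded Jordan domain or a half-plane $\{\operatorname{Im}\zeta\ge h\}$;

(iii) $\zeta_c\in\mathcal K$.

In both cases we put $h=\min_{\mathcal K}\operatorname{Im}\zeta>0$. Let $E(w)$ be the maximum of $|G-G_d|$ over the passband and the stopband. For $0<\epsilon\le1$, the perturbed problem is
$$\min_{w\in\mathbb R^{NL}}\ E(w)+\epsilon\|w\|_2^2. \tag{$P_\epsilon$}$$
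We denote by $V(\epsilon,N,L)$ the infimum of its optimal value over all arrays of $N$ microphones in $\mathcal K$. The choice $w=0$ shows that the optimal value is at most $1$.

**Remark 2.1.** Problem (4.9) of [7] uses separate bounds $z_1,z_2$ for the real and imaginary errors, and includes them in the perturbation. For their smallest feasible values, $\max(z_1,z_2)\le E(w)\le z_1+z_2$. Hence its optimal value lies between that of $(P_\epsilon)$ and four times that value, and the two problems have the same exponents.

Let $\hat{\mathcal K}$ be the union of $\mathcal K$ and its mirror image in $\mathbb R$. We use the same notation for other sets. For a finite union $X\subset\mathbb R$ of nondegenerate compact intervals, let $u_X$ be the unique bounded continuous function on $\mathbb C$ such that
$$u_X=0\ \text{ on }X,\qquad u_X=1\ \text{ on }\hat{\mathcal K},\qquad u_X\ \text{ is harmonic elsewhere}.$$
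It is symmetric under conjugation and subharmonic off $\hat{\mathcal K}$, and $0<u_X<1$ off $X\cup\hat{\mathcal K}$. We refer to [14] for the standard potential theory used below.

Put $X_\Delta=[-a,a]\cup\{a+\Delta\le|x|\le b\}$ and $X_0=[-b,b]$. Our constants are
$$\kappa=\min\Big\{\max_{[a,a+\Delta]}u_{X_\Delta},\ \max_{[-a-\Delta,-a]}u_{X_\Delta}\Big\},\qquad \theta=\frac{\kappa}{2-\kappa}, \tag{2.1}$$
$$\rho=\min_{\pm}\ \lim_{y\downarrow0}\frac{u_{X_0}(\pm a+jy)}{y}. \tag{2.2}$$
Both $\kappa$ and $\theta$ lie in $(0,1)$. Near $\pm a$, the function $u_{X_0}$ is smooth up to the real axis from either side, and $\rho>0$ by Hopf's lemma.

## 3 Growth and Synthesis of Beam Responses

In this section $X$ is fixed, $u=u_X$, and $T$ is a large parameter. The letter $C$ denotes constants independent of $T$, $N$ and $L$.

### 3.1 Growth

For complex $z$, for $\zeta\in\mathcal K$, and for either branch of $d=d_\zeta(z)$, we have
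$$|d|\ge\operatorname{dist}(z,\hat{\mathcal K}),\qquad |\operatorname{Im}d|\le|\operatorname{Im}z|. \tag{3.1}$$
The second inequality follows from $2(\operatorname{Im}d)^2=|d^2|-\operatorname{Re}d^2$ and $2|d^2|\le|z-\zeta|^2+|z-\bar\zeta|^2$. In particular, the functions $A_\zeta(\cdot,\omega)$ are holomorphic and locally uniformly bounded in the strip $|\operatorname{Im}z|<h$, for $\zeta\in\mathcal K$ and $\omega\in[0,\pi]$.

We also need a local estimate. Let $H$, depending on $T$, be holomorphic with $|H|\le e^{T+o(T)}$ in a fixed neighbourhood of a compact interval $I$. Suppose that $|H|\le e^{o(T)}$ on $I$. By the two-constants theorem, for every $\eta>0$ we have $|H|\le e^{\eta T+o(T)}$ in some fixed neighbourhood of $I$. Cauchy's estimates then give
$$|H^{(l)}(z)|/l!\le e^{o(T)}\quad\text{whenever } l=o(T)\text{ and }\operatorname{dist}(z,I)=o(1). \tag{3.2}$$

**Lemma 3.1.** *For a sequence of values $T\to\infty$, let $g=\sum_i c_iA_{\zeta_i}(\cdot,\omega)$ be finite sums with $\zeta_i\in\mathcal K$, $\omega\in[0,\pi]$ and $\sum|c_i|\le Ce^T$. Let $H=P_0g+P_1g'+P_2g''$, where the $P_l$ are polynomials of degree at most three with bounded coefficients. If $|H|\le e^{o(T)}$ on $X$, then*
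$$|H(z)|\le\exp\Big(T\max_{[x,z]}u+o(T)\Big),$$
*uniformly for $x\in X$ and for $z$ in compact subsets of the strip $|\operatorname{Im}z|<h$.*

*Proof.* Put $n=\lceil T/\sqrt{\log T}\rceil$, so that $n=o(T)$ and $n\log n/T\to\infty$. The decomposition
$$A_\zeta=\frac{\cos\omega d_\zeta}{d_\zeta}-j\,\frac{\sin\omega d_\zeta}{d_\zeta}$$
induces a decomposition $H=H_1+H_2$. The function $H_2$ is entire, and (3.1) gives $|H_2(z)|\le Ce^T(1+|z|)^3e^{\pi|z|}$. By Cauchy's estimate on circles of radius $n$,
$$|H_2^{(n)}|/n!\le e^TC^nn^{-n}\to0$$
on compact sets. Together with (3.2), this yields $|H_1^{(n)}|/n!\le e^{o(T)}$ on $X$.

Since $\mathcal K$ is connected, a loop in $\mathbb C\setminus\hat{\mathcal K}$ has the same winding number about all the $\zeta_i$, and likewise about all the $\bar\zeta_i$. Continuation along the loop therefore multiplies every $d_{\zeta_i}$, and hence $H_1$, by the same sign. Thus
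$$v=T^{-1}\log\big(|H_1^{(n)}|/n!\big)$$
is single-valued and subharmonic on $\mathbb C\setminus\hat{\mathcal K}$. It is at most $o(1)$ on $X$. By (3.1) and Cauchy's estimate, it is at most $1+o(1)$ on compact subsets of $\mathbb C\setminus\hat{\mathcal K}$.

Let $p_R$ be the harmonic measure of the circle $|z|=R$ in $\{|z|<R\}\setminus X$. The maximum principle in $\{|z|<R,\ u<1-\eta\}\setminus X$ gives
$$v\le u+\eta+p_R+o(1).$$
Since $X$ is not polar, $p_R\to0$ locally uniformly as $R\to\infty$. Hence $|H^{(n)}|/n!\le e^{Tu+o(T)}$ locally uniformly in the strip. Finally,
$$H(z)=\sum_{l<n}\frac{H^{(l)}(x)}{l!}(z-x)^l+n\int_x^z(z-y)^{n-1}\frac{H^{(n)}(y)}{n!}\,dy,$$
and the assertion follows from (3.2). □

### 3.2 Two arrays

Let $\Sigma$ and $\Gamma$ be smooth Jordan curves in the interior of $\mathcal K$, with $\Sigma$ strictly inside $\Gamma$. Put $\mathbb B=\{\omega\in\mathbb C:|\omega|<4\}$.

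In the next two lemmas, the vector $c(z,\omega)\in\mathbb C^N$ is continuous on $\hat\Sigma\times\mathbb B$ and holomorphic in $\omega$, and the norm bounds hold on that set. The error terms are uniform in $x\in X$, $z\in\hat\Sigma$ and $\omega\in[\omega_1,\omega_2]$.

**Lemma 3.2.** *Fix $\zeta_0\in\Gamma$. There are a constant $\gamma>0$ and a continuous function $Q(x,z,\omega)$, entire in $z$, with $Q(x,x,\omega)=d_{\zeta_0}(x)$, which have the following property. For every large $N$, some array in $\mathcal K$ satisfies*
$$\frac{Q(x,z,\omega)}{x-z}=\sum_{i=1}^Nc_i(z,\omega)A_{\zeta_i}(x,\omega)+O(e^{-\gamma N}),\qquad \|c\|_2\le CN^{-1/2}.$$

*Proof.* Regard
$$p=d_\zeta(x),\qquad q=d_\zeta(z),\qquad m=(s-x)(s-z)+r^2$$
as functions of $\zeta=s+jr$. Define $*ds=dr$ and $*dr=-ds$. Direct differentiation gives
$$(x-z)\,r\,{*dp}=m\,dp-pq\,dq,\qquad (x-z)\,r\,{*dq}=pq\,dp-m\,dq,\qquad dm=p\,dp+q\,dq.$$
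Write $U=e^{-j\omega p}/p=A_\zeta(x,\omega)$ and $Y=e^{-j\omega q}/q$. The three identities imply
$$r\,(Y\,{*dU}-U\,{*dY})=d\left[\frac{e^{-j\omega(p+q)}}{x-z}\Big(\frac{m}{pq}-1\Big)\right]. \tag{3.3}$$
For real $z$, this is the axially symmetric form of the Maggi–Rubinowicz formula.

Now let $z\in\hat\Sigma$, and let $\zeta$ run once around $\Gamma$, starting at $\zeta_0$. Exactly one factor of $q^2=(z-\zeta)(z-\bar\zeta)$ winds about zero. Hence $q$ changes sign, while $p$ returns to its initial value. Denote the initial values by $p_0,q_0,m_0$. Integration of (3.3) yields
$$-\frac{q_0}{2}\int_\Gamma r\,(Y\,{*dU}-U\,{*dY})=\frac{Q}{x-z}, \tag{3.4}$$
where
$$Q=e^{-j\omega p_0}\Big(\frac{m_0}{p_0}\cos\omega q_0+jq_0\sin\omega q_0\Big).$$
This function is even in $q_0$, so it is entire in $z$. At $z=x$ we have $q_0^2=m_0=p_0^2$, and hence $Q=p_0$.

A continuous branch of $q_0$ exists on each component of $\hat\Sigma$. The left side of (3.4) is then a linear functional of $U$ and $\nabla U$ on $\Gamma$. Its coefficients are bounded, independent of $x$, and holomorphic in $\omega\in\mathbb B$.

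It remains to express this functional through point values of $U$. The function $U$ solves the axially symmetric Helmholtz equation
$$U_{ss}+U_{rr}+r^{-1}U_r+\omega^2U=0.$$
Cover $\Gamma$ by finitely many discs whose closed concentric doubles lie in the interior of $\mathcal K$. Take them so small that the first Dirichlet eigenvalue of $-r^{-1}\operatorname{div}(r\nabla)$ on each double exceeds $17$. For $\omega\in\mathbb B$, the Dirichlet problem on each double is uniquely solvable. Its solution operator, from $L^2$ of the boundary circle to $C^1$ of the smaller disc, is uniformly bounded and holomorphic in $\omega$.

Place the same odd number $n\asymp N$ of equispaced microphones on each boundary circle, and give zero weight to any that remain. The boundary values of $U$ are real analytic, uniformly in $x$ and $\omega$. Replacing them by their trigonometric interpolants therefore causes an error $O(e^{-\gamma N})$. The $L^2$ norm of an interpolant is a constant times $n^{-1/2}$ times the Euclidean norm of its samples. This gives the required coefficients. □

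**Lemma 3.3.** *Let $\mathcal K$ be a half-plane. There is a constant $C_1$ with the following property. For every large $S$ there is $C_S$ such that, for $n\ge C_S$ and $N\ge C_Sn$, the equispaced array $\zeta_i=-S+(2i-1)S/N+jh$ satisfies*
$$\Big|(z-x)^{-n-1}-\sum_{i=1}^Nc_i(z,\omega)A_{\zeta_i}(x,\omega)\Big|\le(C_1/S)^n,\qquad \|c\|_2\le C_SC_1^nN^{-1/2}.$$

*Proof.* Changing the signs of $x$, $z$ and $s$ if necessary, we may assume $\operatorname{Im}z<-h$. Then
$$(z-x)^{-n-1}=\frac{j^{n+1}}{n!}\int_0^\infty\xi^ne^{j\xi(x-z)}\,d\xi. \tag{3.5}$$
For $\xi>\omega$, we use the classical Fourier transform
$$\int_{\mathbb R}A_{s+jh}(x,\omega)e^{j\xi s}\,ds=k(\xi,\omega)e^{j\xi x},\qquad k(\xi,\omega)=2K_0\big(h\sqrt{\xi^2-\omega^2}\big),$$
where $K_0$ is the modified Bessel function. We have $K_0(y)\sim\sqrt{\pi/(2y)}\,e^{-y}$ in the right half-plane. Hence there is a large $\xi_0$ such that $1/k$ is holomorphic and $O(|\xi|^{1/2}|e^{h\xi}|)$ for $|\arg(\xi-\xi_0)|\le\pi/4$ and $\omega\in\mathbb B$. Define
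$$\mu(s)=\frac{j^{n+1}}{n!}\int_{\xi_0}^\infty\frac{\xi^ne^{j\xi(s-z)}}{k(\xi,\omega)}\,d\xi.$$
By Plancherel's theorem, $\int\mu(s)A_{s+jh}(x,\omega)\,ds$ differs from (3.5) by at most $\xi_0^{n+1}/n!$.

Choose $\beta\in(0,h)$ so small that $v=s-z-jh$ satisfies $\operatorname{Im}v\ge\beta$ whenever $|\operatorname{Im}s|\le\beta$. Rotate the ray of integration about $\xi_0$ through $\pm\pi/4$, according to the sign of $\operatorname{Re}v$. This gives
$$|\mu(s)|\le\frac{C}{n!}\int_0^\infty(\xi_0+y)^{n+1}e^{-y|v|/\sqrt2}\,dy\le C^n\Big(\frac1{n!\,|v|}+\frac1{|v|^{n+2}}\Big). \tag{3.6}$$
In the same strip, $A_{s+jh}(x,\omega)$ continues holomorphically in $s$ and is $O((1+|s|)^{-1})$.

For a function holomorphic in this strip and bounded by $M/(1+|s|^2)$, the infinite trapezoidal rule with step $\ell\le1$ has error $O(Me^{-2\pi\beta/\ell})$ [17]. We apply it to $\mu A$ with $\ell=2S/N$, and obtain an error at most $C^ne^{-\pi\beta N/S}$. By (3.6), the nodes outside $[-S,S]$ contribute at most $C^n(1/n!+S^{-n})$. These constants do not depend on $S$. The choice $c_i=\ell\mu(\operatorname{Re}\zeta_i)$ proves both bounds when $C_S$ is large enough. □

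### 3.3 Synthesis

**Theorem 3.4.** *Let $0<t<1$. Let $\mathcal D$ be a bounded simply connected domain whose closure does not meet $\hat{\mathcal K}$. Suppose that $\mathcal D\cap X$ is an interval and that $u>t$ on $\partial\mathcal D$. Then there are a constant $C$ and, for every large $N$, an array in $\mathcal K$ with the following property.*

*If $T\ge C$, $\min(N,L)\ge CT$, and $F$ is holomorphic on $\mathcal D\times\mathbb B$ with $|F|\le1$, then some $w\in\mathbb R^{NL}$ satisfies*
$$|G-F\mathbf 1_{\mathcal D}|\le e^{-tT}\ \text{ on }X\times[\omega_1,\omega_2],\qquad |G|\le e^{-tT}\ \text{ on }\mathbb R\times[\omega_3,\pi],$$
$$\sqrt N\,\|w\|_2\le e^{(1-t)T}.$$
*When $\mathcal K$ is a half-plane, the array can be taken equispaced on a fixed segment of its boundary.*

*Proof.* The design is constructed in three steps.

**Step 1: Holomorphic approximation.** Exhaust the interior of $\mathcal K$ by increasing closed Jordan domains $\mathcal K'$, and let $u'$ be the corresponding potentials. Beurling's estimate gives $1-u'\le C\operatorname{dist}(\cdot,\hat{\mathcal K}')^{1/2}$ on bounded sets. Hence the increasing limit of $u'$ has the boundary values of $u$, and so it equals $u$. The convergence is locally uniform by Dini's theorem.

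We may therefore fix $\mathcal K'$ and $t_1>t$ with $u'>t_1$ on $\partial\mathcal D$. Choose $\Sigma$ and $\Gamma$ as in Section 3.2, with $\Sigma$ surrounding $\mathcal K'$. Choose $\chi\in C_c^\infty(\mathcal D)$ equal to $1$ near the compact set $\mathcal D\cap\{u'\le t_1\}$. Then $\chi=\mathbf 1_{\mathcal D}$ near $X$.

Fix $\beta>0$ with $t_2=t_1-2\beta>t$, and fix an interior point $\zeta'$ of $\mathcal K'$. The function
$$\phi(z)=u'(z)-\eta\log|z-\zeta'|$$
is subharmonic off $\hat{\mathcal K}'$. First take $\eta>0$ small and then $R$ large. We obtain:

- $\phi\ge t_1-\beta$ on $\operatorname{supp}\bar\partial\chi$;
- $\phi\le1+\beta$ near $\hat\Sigma$;
- $\phi\le\beta$ near $X$ and near the circle $|z|=R$, which encloses all these sets.

We use Hörmander's theorem [10, Theorem 4.4.2] in the following form. If $\varphi$ is subharmonic on a bounded open set $O\subset\mathbb C$, then $\bar\partial v=f$ has a solution with
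$$\int_O|v|^2e^{-\varphi}\le C_O\int_O|f|^2e^{-\varphi},$$
where $C_O$ does not depend on $\varphi$. The solution of least norm depends linearly on $f$.

For $\Psi$ holomorphic on $\mathcal D$, apply this with $O=\{|z|<2R\}\setminus\hat{\mathcal K}'$, $\varphi=2T\phi$ and $f=\Psi\bar\partial\chi$. Then $\Phi=\chi\Psi-v$ is holomorphic on $O$. Put $M=\max_{\operatorname{supp}\chi}|\Psi|$. Since $v$ is holomorphic off $\operatorname{supp}\bar\partial\chi$, the mean value inequality gives
$$\begin{aligned}|\Phi-\Psi\mathbf 1_{\mathcal D}|&\le CMe^{-t_2T}&&\text{in a fixed neighbourhood of }X\text{ and on }|z|=R,\\ |\Phi|&\le CMe^{(1-t_2)T}&&\text{on }\hat\Sigma.\end{aligned} \tag{3.7}$$
If $\Psi$ depends holomorphically on $\omega$, then so does $\Phi$.

**Step 2: Microphone weights.** Fix $t_3\in(t,t_2)$. We construct a holomorphic map $B:\mathbb B\to\mathbb C^N$ such that
$$\Big|\sum_iB_i(\omega)A_{\zeta_i}-F\mathbf 1_{\mathcal D}\Big|\le e^{-t_3T}\ \text{ on }X\times[\omega_1,\omega_2],\qquad \sqrt N\sup_{\mathbb B}\|B\|_2\le e^{(1-t_3)T}. \tag{3.8}$$

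If $\mathcal K$ is bounded, take $\Psi=F/d_{\zeta_0}$, using the branch that is positive on $\mathcal D\cap X$. Apply Cauchy's formula to $Q\Phi$ in the region between $\hat\Sigma$ and $|z|=R$. With both components of $\hat\Sigma$ oriented counterclockwise, (3.7) gives
$$\frac1{2\pi j}\int_{\hat\Sigma}\frac{Q(x,z,\omega)}{x-z}\,\Phi(z,\omega)\,dz=F\mathbf 1_{\mathcal D}+O(e^{-t_2T}).$$
By Lemma 3.2, the map $B=(2\pi j)^{-1}\int_{\hat\Sigma}c\,\Phi\,dz$ satisfies (3.8) when $T$ is large and $\gamma N\ge T$.

If $\mathcal K$ is a half-plane, let $n=\lceil\alpha T\rceil$, with $\alpha>0$ chosen below. Fix $x_0\in\mathcal D$ and take
$$\Psi(z,\omega)=n\int_{x_0}^z(z-y)^{n-1}F(y,\omega)\,dy.$$
Then $\Psi^{(n)}=n!\,F$ and $M\le C^n$. Cauchy's formula for $\Phi^{(n)}$, together with (3.7), gives
$$-\frac1{2\pi j}\int_{\hat\Sigma}\frac{\Phi(z,\omega)}{(z-x)^{n+1}}\,dz=F\mathbf 1_{\mathcal D}+O(C^ne^{-t_2T}).$$
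Here $C$ is independent of $\alpha$. Choose $\alpha$ so small that $(CC_1)^\alpha<e^{t_2-t_3}$, where we take $C,C_1\ge1$. Then choose a large $S\ge e^{1/\alpha}$. Lemma 3.3 yields (3.8) with $B=-(2\pi j)^{-1}\int_{\hat\Sigma}c\,\Phi\,dz$, when $T$ and $N/T$ are large enough.

**Step 3: Filter coefficients.** Let $m=\lceil T\rceil$. There is a smooth cutoff $0\le\psi\le1$, supported in $(0,\omega_3)$ and equal to $1$ on $[\omega_1,\omega_2]$, with $|\psi^{(l)}|\le(Cm)^l$ for $l\le m$ [11, Section 1.4]. By Cauchy's estimates and Leibniz's rule,
$$\|(\psi B)^{(m)}\|_2\le(Cm)^m\sup\|B\|_2.$$

Extend $\psi B$ to $[-\pi,\pi]$ by conjugate symmetry. Expand it in the orthogonal system $e^{-j\omega\nu}$, $\nu\in\mathbb Z+(L-1)/2$. The coefficients are real vectors, of norm at most $(Cm/|\nu|)^m\sup\|B\|_2$ for $\nu\ne0$.

Let $w$ consist of the coefficients with $|\nu|\le(L-1)/2$. If $L/T$ is large enough, the discarded terms have total norm at most $e^{-T}\sup\|B\|_2$. Since $|A_\zeta|\le1/h$ for real $x$ and $\omega$, they change the response by at most $e^{-t_3T}/h$. Parseval's identity gives $\|w\|_2\le\sup\|B\|_2$. As $t_3>t$, the theorem follows. □

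## 4 Convergence

We first treat a fixed specification.

**Theorem 4.1.** *Assume (i)–(iii), and let $\kappa$ and $\theta$ be given by (2.1). Consider the inequalities*
$$E(w)\le e^{-tT},\qquad \sqrt N\,\|w\|_2\le e^{(1-t)T}. \tag{4.1}$$

(1) *If $\kappa<t<1$, then for all large $T$ no design satisfies (4.1), whatever $N$, $L$ and the array in $\mathcal K$.*

(2) *If $0<t<\kappa$, there are a constant $C$ and, for every large $N$, an array in $\mathcal K$ on which (4.1) can be satisfied whenever $T\ge C$ and $\min(N,L)\ge CT$.*

(3) *As $N/\epsilon\to\infty$, uniformly in $L$,*
$$V(\epsilon,N,L)\ge(\epsilon/N)^{\theta+o(1)}.$$
*If also $\min(N,L)/\log(N/\epsilon)\to\infty$, then $V(\epsilon,N,L)=(\epsilon/N)^{\theta+o(1)}$.*

(4) *If $\mathcal K$ is a half-plane, then (2) and (3) remain true when only equispaced linear arrays on its boundary, of arbitrary aperture, are allowed.*

*Proof.* Write $X=X_\Delta$ and $u=u_X$. Suppose that (1) fails along a sequence $T\to\infty$. By Parseval's identity and the Cauchy–Schwarz inequality, every design has a frequency $\omega\in[\omega_1,\omega_2]$ at which
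$$\sum_i|W_i(\omega)|\le C\sqrt N\,\|w\|_2. \tag{4.2}$$
We work at this frequency. Write $\zeta_c=s_c+jr_c$ and $y=z-s_c$. The operator
$$\mathcal L=y(y^2+r_c^2)\frac{d^2}{dz^2}-r_c^2\frac d{dz}+\omega^2y^3$$
annihilates $e^{-j\omega d_{\zeta_c}(z)}$.

Apply (3.2) to $e^{tT}(G-G_d)$ on each interval of $X$. It shows that $G-G_d$ and its first two derivatives are at most $e^{-tT+o(T)}$ on $X$. Hence Lemma 3.1 applies to $H=e^{tT}\mathcal LG$.

One of the two closed transition intervals has a convex neighbourhood, relatively compact in the strip $|\operatorname{Im}z|<h$, on which $u\le(t+\kappa)/2$. The lemma shows that $\mathcal LG\to0$ uniformly there. In this neighbourhood, take a fixed path from a stopband point to a passband point which avoids $s_c$. The leading coefficient of $\mathcal L$ does not vanish on the path, and $G$ and $G'$ tend to zero at its initial point. By Gronwall's inequality, $G\to0$ at its endpoint. This contradicts $|G_d|=1$ on the passband, and (1) is proved.

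For (2), fix $t'\in(t,\kappa)$. Let $\mathcal D$ be the component of $\{u<t'\}$ containing $[-a,a]$. We verify the hypotheses of Theorem 3.4.

The two transition intervals contain points $x_-$ and $x_+$ at which $u>t'$. By the maximum principle for bounded subharmonic functions, every component of $\{u>t'\}$ meets $\hat{\mathcal K}$. The component containing $x_+$ is symmetric, so it contains all of $\hat{\mathcal K}$. Thus $\{u>t'\}$ is connected.

Join $x_-$ to $x_+$ in this open set. By reflection and a small displacement, we may take the path to be a simple arc lying in the upper half-plane except for its endpoints. The arc and its mirror image form a Jordan curve $J$ which encloses $[-a,a]$ and no other point of $X$. Consequently, $\mathcal D$ lies inside $J$, and $\mathcal D\cap X=[-a,a]$.

No Jordan curve in $\mathcal D$ can enclose a point of $\hat{\mathcal K}$. Otherwise it would enclose the connected set $\{u>t'\}$, which contains $J$. The maximum principle therefore gives $u<t'$ inside every such curve, so $\mathcal D$ is simply connected. Moreover, $u=t'$ on $\partial\mathcal D$, and the closure of $\mathcal D$ misses $\hat{\mathcal K}$.

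By (iii), the passband response continues to a bounded holomorphic function on $\mathcal D\times\mathbb B$. Apply Theorem 3.4 to a constant multiple of it, with a parameter strictly between $t$ and $t'$. This proves (2).

For (3), put $T=\log(N/\epsilon)/(2-t)$. An objective value at most $e^{-tT}$ implies (4.1). Conversely, (4.1) implies an objective value at most $2e^{-tT}$. Since $e^{-tT}=(\epsilon/N)^{t/(2-t)}$, we obtain (3) by letting $t\to\kappa$ from above in (1) and from below in (2). Part (4) follows from the last assertion of Theorem 3.4. □

We now let the transition width shrink. For $\sigma>0$, let $\mathcal E(\sigma)$ be the infimum of the numbers $\delta$ for which there is an entire function $f$ with
$$|f(z)|\le C_fe^{\sigma|\operatorname{Im}z|},\qquad |f-1|\le\delta\ \text{ on }(-\infty,0],\qquad |f|\le\delta\ \text{ on }[1,\infty). \tag{4.3}$$
This extremal problem was solved by Eremenko and Yuditskii [4]. Their results give $\log\mathcal E(\sigma)\sim-\sigma/2$ as $\sigma\to\infty$. Only the definition is used in our proof.

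**Theorem 4.2.** *Assume (i)–(iii), keep all the data except $\Delta$ fixed, and let $\rho$ be given by (2.2). Suppose that $\Delta\to0$ and*
$$\tfrac12\,\Delta\log(N/\epsilon)\to\tau\in(0,\infty).$$

(1) *For any filter lengths, $\liminf V(\epsilon,N,L)\ge\mathcal E(\rho\tau)$.*

(2) *If $\min(N,L)/\log(N/\epsilon)\to\infty$, then $V(\epsilon,N,L)\to\mathcal E(\rho\tau)$. When $\mathcal K$ is a half-plane, equispaced linear arrays on its boundary suffice.*

*Proof.* Put $T=\frac12\log(N/\epsilon)$ and $u=u_{X_0}$. Thus $\Delta T\to\tau$.

For (1), consider designs with objective value at most $1$, and pass to a subsequence on which $E(w)\to\delta$. We have $\sqrt N\|w\|_2\le e^T$, and we work at a frequency satisfying (4.2). Since $|G|\le2$ on $X_\Delta$, estimate (3.2) with $I=[-a,a]$ gives $|G|\le e^{o(T)}$ on $X_0$.

After a reflection, we may assume that the minimum in (2.2) is attained at $a$. Given $\rho'>\rho$, choose a small disc about $a$ on which $u\le\rho'|\operatorname{Im}z|$. Lemma 3.1, applied to vertical segments, gives
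$$\log|G(z)|-\rho'T|\operatorname{Im}z|\le o(T)$$
in this disc.

Let $M$ be the larger of $2$ and $\max_{[a,a+\Delta]}|G|$. The left side above is subharmonic in each half-disc and is at most $\log M$ on the diameter. Near the centre, the harmonic measure of the semicircle is $O(|\operatorname{Im}z|)$. Consequently,
$$|G(a+\Delta z)|\le Me^{(\rho'\tau+o(1))|\operatorname{Im}z|} \tag{4.4}$$
on compact subsets of $\mathbb C$.

If $M$ were unbounded, a subsequence of $G(a+\Delta z)/M$ would converge to an entire function vanishing on $(-\infty,0]$ and having maximum modulus $1$ on $[0,1]$. This is impossible, so $M$ is bounded. A subsequence of $G(a+\Delta z)/G_d(a)$ therefore converges to an entire function. Since $\rho'>\rho$ is arbitrary, the limit satisfies (4.3) with $\sigma=\rho\tau$. Hence $\delta\ge\mathcal E(\rho\tau)$, which proves (1).

For (2), fix $\delta>\mathcal E(\rho\tau)$. Take $f_0$ satisfying (4.3) with type $\rho\tau$ and with error strictly below $\delta$. Replacing $f_0(z)$ by $f_0(\lambda z)$, with $\lambda<1$ close to $1$, we make its type smaller while keeping its error below $\delta$.

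Let $f_1$ be an entire function with the same growth bound and with limits $1$ at $-\infty$ and $0$ at $+\infty$. An integrated Fejér kernel will do. Put
$$f=f_1+(f_0-f_1)\Big(\frac{\sin\beta z}{\beta z}\Big)^2.$$
On $\mathbb R$, this is a convex combination of $f_0$ and $f_1$, and it tends to $f_0$ locally uniformly as $\beta\to0$. For small $\beta$, it therefore satisfies (4.3) with error $\delta$ and some $\sigma<\rho\tau$. It also has the same limits at $\pm\infty$ as $f_1$.

Write $f_\Delta(z)=f((z-a)/\Delta)$ and $k_T(z)=e^{-T(z-a)^2}$. Integrating horizontally, define the entire function
$$g_T(z)=-\int_z^{z+\infty}f_\Delta'(y)\,k_T(y)\,dy.$$
For real $x$, integration by parts gives $g_T(x)=f_\Delta(x)k_T(x)+\int_x^\infty f_\Delta k_T'$. Since $\Delta\sqrt T\to0$, replacing $f_\Delta$ by $\mathbf 1_{(-\infty,a)}$ in the last integral causes a uniform error $o(1)$. Hence
$$g_T=k_Tf_\Delta+(1-k_T)\mathbf 1_{(-\infty,a)}+o(1)\quad\text{on }\mathbb R.$$
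It follows that
$$F(z,\omega)=e^{-j\omega d_{\zeta_c}(z)}\big(g_T(z)+g_T(-z)-1\big)$$
satisfies $|F-G_d|\le\delta+o(1)$ on $X_\Delta\times[\omega_1,\omega_2]$.

We next bound $F$ off the real axis. For $z=x+jy$, estimate the defining integral if $x\ge a$, and the complementary integral from $-\infty$ if $x<a$. This gives
$$|g_T(z)|\le C+CT\exp\big(\sigma|y|/\Delta+Ty^2-T(x-a)^2\big).$$
Since $\sigma/\tau<\rho$, there is $\vartheta\in(0,1)$ such that the exponent is at most $\vartheta Tu(z)$ near $a$, for all large $T$. In the rest of a sufficiently thin neighbourhood of $X_0$, the exponent is negative. The same reasoning applies to $g_T(-z)$. Therefore
$$|F(z,\omega)|\le CTe^{\vartheta Tu(z)}$$
for $\omega\in\mathbb B$ and for $z$ in a fixed convex neighbourhood of $X_0$ disjoint from $\hat{\mathcal K}$.

For small $t'>0$, the component $\mathcal D$ of $\{u<t'\}$ containing $X_0$ is relatively compact in this neighbourhood. It is simply connected by the maximum principle. Choose $t\in(\vartheta t',t')$ and apply Theorem 3.4 to $F/(CTe^{\vartheta t'T})$. After rescaling, both the synthesis error and
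$$\sqrt\epsilon\,\|w\|_2=e^{-T}\sqrt N\,\|w\|_2$$
are at most $CTe^{(\vartheta t'-t)T}\to0$. Thus $\limsup V\le\delta$, and (2) follows. □

**Remark 4.3.** (1) Take $N=L=\lceil\log^2(1/\epsilon)\rceil$, and use the arrays of Theorem 4.1 (2) for a fixed $t$. The choice $T=N/C$ shows that their unperturbed optimal value is $o(\epsilon)$. Their perturbed value is at least $\epsilon^{\theta+o(1)}$. Hence the increase caused by the perturbation is not $O((NL)^p\epsilon^{\theta'})$ for any $p$ and any $\theta'>\theta$. By Remark 2.1, this also holds for the formulation in [7].

(2) For designs attaining the rate in Theorem 4.1 (3), the error $E(w)$ is itself $(\epsilon/N)^{\theta+o(1)}$. Indeed, they satisfy $\sqrt N\|w\|_2\le(N/\epsilon)^{(1-\theta)/2+o(1)}$. Since $2\theta/(1+\theta)=\kappa$, a larger error exponent would contradict Theorem 4.1 (1).

(3) Since $u_{X_\Delta}\le u_{[-a,a]}$, we have $\theta\to0$ as $\Delta\to0$. Thus no positive exponent serves all specifications.

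(4) The lower bounds hold for every coefficient vector. In particular, they apply at every stage of the successive thinning procedure in [7].

## 5 Example

Suppose that the microphones must stay at distance at least $h$ from the source line, so that $\mathcal K$ is a half-plane. The map $y=\tanh(\pi z/(2h))$ sends the strip $0<\operatorname{Im}z<h$ onto the upper half-plane. Let $e_1,e_2,e_3$ be the images of $a$, $a+\Delta$ and $b$. The potentials equal $1$ for real $|y|\ge1$, and their normal derivatives vanish on the gaps of the source set. They are therefore given by Schwarz–Christoffel integrals.

Put
$$P(y)=\big|(1-y^2)(y^2-e_1^2)(y^2-e_2^2)(y^2-e_3^2)\big|^{1/2},$$
and define $y_*\in(e_1,e_2)$ by $\int_{e_1}^{e_2}(y^2-y_*^2)P(y)^{-1}dy=0$. Then
$$\kappa=\int_{e_1}^{y_*}\frac{y_*^2-y^2}{P(y)}\,dy\Bigg/\int_{e_3}^{1}\frac{y^2-y_*^2}{P(y)}\,dy,$$
$$\rho=\frac{\pi}{2h}\sqrt{\frac{1-e_1^2}{e_3^2-e_1^2}}\Bigg/\int_{e_3}^1\frac{dy}{\sqrt{(y^2-e_3^2)(1-y^2)}}.$$

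As $b\to\infty$, we have $\rho\to1/h$. Let first $N/\epsilon\to\infty$, then $b\to\infty$, and finally let the error level $\delta$ tend to zero. Under the growth condition of Theorem 4.2 (2), that theorem and the asymptotics in [4] give the narrowest transition width at which the value $\delta$ is attainable:
$$\Delta\sim\frac{4h\log(1/\delta)}{\log(N/\epsilon)}.$$
In this regime, halving the transition width requires squaring $N/\epsilon$.

## 6 Conclusions

In this paper, the accuracy attainable under a quadratic perturbation has been determined for near-field beamformers with sources on a line. For a fixed specification it obeys a power law with an exact exponent. For a shrinking transition it is governed by an extremal problem for entire functions. The lower bounds cover every array in the given region and every filter length, and the constructions match them once $N$ and $L$ grow faster than $\log(N/\epsilon)$.

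The results are asymptotic, and their error terms depend on the geometry measured in wavelengths. They do not predict the performance at a moderate value such as $\epsilon=0.05$. For a linear array of prescribed finite aperture, our lower bounds apply, but we have not proved that they are attained. The exact exponent in that case remains to be found.
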